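# Equivariant embeddings and extrinsic means on shape spaces with many landmarks: a classification and a sharp distortion gap

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62R30; secondary 51F30, 22C05

**Keywords:** Size-and-shape; Reflection shape; Extrinsic means; Equivariant embeddings; Euclidean distortion

## Abstract

Let $G$ be a closed subgroup of $O(p)$, and consider $k$-ads in $\mathbb R^p$ modulo translations and $G$, with or without size, under the partial Procrustes distance. Call $G$ *quadratic* if it is a product of full real, complex and quaternionic unitary groups, acting by copies of their defining representations and of the trivial one. For $k\ge p+4$, the least distortion of a map of the shape space into Hilbert space is shown to be $1$ or $\sqrt2$ if $G$ is quadratic, and at least $3/2$ otherwise. The value $3/2$ is attained. For $k\ge p+7$, the quadratic groups are also the only ones admitting an $O(k-1)$-equivariant Euclidean embedding, $C^2$ and immersive in general position, all of whose nearest point sets are connected. For Kendall's spaces with $p\ge3$ and $k\ge p+7$, every equivariant embedding that is a $C^2$ immersion on the regular part either gives only singular means to each invariant population of full support, or gives a disconnected set of means to some finitely supported population.

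## 1. Introduction

A notion of shape is specified by a group of transformations that are regarded as irrelevant. This article determines the groups for which the extrinsic analysis of landmark data works as it does for planar shapes and for reflection shapes.

Let $k>p$ and $m=k-1$. After translation is removed with a Helmert submatrix, a $k$-ad in $\mathbb R^p$ is a matrix $x\in\mathbb R^{p\times m}$. It is in *general position* if it has rank $p$. For a closed subgroup $G$ of $O(p)$, the size-and-shape space and the shape space are
$$S\Sigma_G^k=\mathbb R^{p\times m}/G,\qquad \Sigma_G^k=\{x:|x|=1\}/G,$$
where $|\cdot|$ is the Frobenius norm. Throughout, $M$ denotes either space, with the partial Procrustes distance
$$\rho([x],[y])=\min_{g\in G}|gx-y|.$$
The group $SO(p)$ gives Kendall's spaces $S\Sigma_p^k$ and $\Sigma_p^k$ [2], and $O(p)$ gives reflection shapes. The group $O(m)$, which includes the relabelings of landmarks, acts isometrically on $M$ by $R[x]=[xR^T]$.

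An *equivariant embedding* will mean a proper continuous injection $J:M\to E$ with the following properties: $E$ is a finite-dimensional orthogonal representation of $O(m)$, the map $J$ commutes with $O(m)$, and $J$ is a $C^2$ immersion on the manifold of shapes in general position. We write $J(x)$ for $J([x])$. The *projection* of $\mu\in E$ is the set of minimizers of $|J(\cdot)-\mu|$. The *extrinsic mean set* of a probability measure $Q$ is the projection of $\int J\,dQ$ [3]. The *distortion* $c(M)$ is the infimum of the numbers $L$ for which some map $f$ of $M$ into a Hilbert space satisfies
$$\rho(a,b)\le|f(a)-f(b)|\le L\rho(a,b),\qquad a,b\in M.\tag{1}$$
No symmetry or smoothness is required of $f$.

Bandulasiri, Bhattacharya and Patrangenaru [1] knew of no equivariant embedding of Kendall's spaces for $p\ge3$. They therefore replaced $SO(p)$ by $O(p)$ and used the Schoenberg embedding $x\mapsto x^Tx$; see also Dryden et al. [4]. This map shares three properties with the planar Veronese–Whitney embedding. It has $O(k^2)$ coordinates. Its projections are found from an eigenvalue problem and are always connected. Its matrix square root satisfies (1) with $L=\sqrt2$. The price is that a configuration is identified with its mirror image.

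We show that, with enough landmarks, each of the three properties forces $G$ to belong to one explicit class, the quadratic groups.

(a) For $k\ge p+4$, $c(M)$ is $1$ or $\sqrt2$ when $G$ is quadratic, and at least $3/2$ for every other $G$. The constant $3/2$ is sharp (Theorem 5.1).

(b) For $k\ge p+7$, an equivariant embedding with connected projections exists if and only if $G$ is quadratic (Theorem 6.1).

(c) For $k\ge\max(p+4,11)$ and $G$ not quadratic, an equivariant embedding needs at least $8\binom{\lfloor m/2\rfloor}{3}\sim k^3/6$ coordinates (Theorem 6.2).

For $p\ge3$ the only quadratic group containing $SO(p)$ is $O(p)$. In this sense the passage to reflection shapes in [1] was forced.

The closest earlier results concern particular groups. The value $\sqrt2$ for $O(p)$ and $U(p)$ comes from Cahill, Iverson and Mixon [5], Balan and Dock [6], Derksen [7], and Blum-Smith et al. [8]. For the cyclic rotation group of order $r$, the distortion is $r\sin(\pi/2r)$ [5,8]. For $SO(p)$, the bounds $\sqrt2\le c(S\Sigma_p^k)\le2\sqrt2$ are proved in [8]. We raise the lower bound to $\sqrt{3-2/p}$ for $p\ge3$ and $k\ge2p+1$. Anderson [9] showed that for each $G$ the distortion has a finite limit as $k\to\infty$. Quotients with quadratic invariants have been studied algebraically by Mendes and Radeschi [10].

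The main new step is Theorem 4.1. It finds a short circle without shortcuts in the shape space of every group whose dimension is less than that of its quadratic hull, and it uses no classification of compact or finite groups. Its balancing condition is the vanishing of a moment map, as in Kempf and Ness [11]. Deriving distortion bounds from Fourier expansions is standard; see Khot and Naor [12]. Lemma 6.2 adapts Kuiper's argument on second osculating spaces of tight immersions [13,14].

Sections 2 and 3 treat quadratic groups, and Section 4 treats the others. The classification is proved in Sections 5 and 6 and applied to Kendall's spaces in Section 7.

## 2. Quadratic groups

Decompose $\mathbb R^p$ orthogonally under $G$ as
$$\mathbb R^p=V_0\oplus V_1^{a_1}\oplus\cdots\oplus V_N^{a_N},$$
where $V_0$ is the fixed subspace and the $V_i$, $i\ge1$, are nontrivial, irreducible and pairwise inequivalent. By Schur's lemma, $V_i=\mathbb K_i^{n_i}$, where $\mathbb K_i\in\{\mathbb R,\mathbb C,\mathbb H\}$ is the commutant of $G$ on $V_i$. The group $G$ acts on $V_i$ through the unitary group $U(n_i,\mathbb K_i)$. The *quadratic hull* of $G$ is
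$$\bar G=\prod_{i=1}^NU(n_i,\mathbb K_i),$$
where the $i$th factor acts in the same way on each copy of $V_i$. Thus $G\subset\bar G$, and $G$ is *quadratic* if $G=\bar G$.

The groups $O(p)$ and $SO(2)=U(1)$ are quadratic. For $p\ge3$ the hull of $SO(p)$ is $O(p)$. The hull of the cyclic group $C_r\subset SO(2)$, $r\ge3$, is $SO(2)$. We write $\mathfrak g$ for the Lie algebra of $G$.

**Lemma 2.1.** *If $\dim G<\dim\bar G$, then $g-g^{-1}\notin\mathfrak g$ for some $g\in G$.*

**Proof.** By the double commutant theorem, the linear span of $G$ is the product of the matrix algebras $M_{n_i}(\mathbb K_i)$ and of the scalars on $V_0$. Its skew-symmetric elements form the Lie algebra of $\bar G$. This Lie algebra is therefore spanned by the matrices $g-g^{-1}$. ∎

## 3. Embeddings and extrinsic means for quadratic groups

The results of this section extend directly those of [1,3,15] and [6,7]. Write $x=(x_0,x_1,\dots,x_N)$, where $x_0\in V_0^m$ and $x_i$ is an $n_i\times a_im$ matrix over $\mathbb K_i$. Set
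$$J_G(x)=(x_0,x_1^*x_1,\dots,x_N^*x_N).\tag{2}$$
This map has $O(k^2)$ coordinates. It is the Schoenberg map for $O(p)$ and the Veronese–Whitney map for $SO(2)$.

**Proposition 3.1.** *If $G$ is quadratic, then $J_G$ is an equivariant embedding of $M$ and all its projections are connected.*

**Proof.** The map is proper and equivariant, and $x_i^*x_i$ determines $x_i$ up to $U(n_i,\mathbb K_i)$. In general position $x_i$ has rank $n_i$. Then $u^*x_i+x_i^*u=0$ implies $u=\Omega x_i$ with $\Omega$ skew-Hermitian, so $J_G$ is an immersion there.

Let $\mu=(\mu_0,\dots,\mu_N)$, with $\mu_i$ Hermitian for $i\ge1$. Let $\lambda_{ij}$ and $\beta_{ij}$ be the eigenvalues of $\mu_i$ and $x_i^*x_i$ in decreasing order, and put $\beta_0=|x_0|^2$. Ky Fan's trace inequality, which holds over each $\mathbb K_i$, gives
$$|J_G(x)-\mu|^2\ge(\sqrt{\beta_0}-|\mu_0|)^2+\sum_{i,j}(\beta_{ij}-\lambda_{ij})^2.\tag{3}$$
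Equality holds exactly when $\langle x_0,\mu_0\rangle=|x_0||\mu_0|$ and each pair $x_i^*x_i,\mu_i$ has a common eigenbasis that orders both spectra decreasingly.

The admissible $\beta$ form a convex set. They are nonnegative and ordered, with $\beta_{ij}=0$ for $j>n_i$, and for shapes they sum to one. The right side of (3) is convex in $\beta$ and strictly convex in the $\beta_{ij}$, so the optimal $\beta_{ij}$ are unique. The optimal $\beta_0$ is then unique too.

The projection is the equality set of (3) for this $\beta$. It is a product of flag manifolds and of either a point or a sphere of positive dimension, and so it is connected. ∎

For size-and-shapes the solution is $x_0=\mu_0$ and $\beta_{ij}=\max(\lambda_{ij},0)$ for $j\le n_i$, as in classical multidimensional scaling.

**Proposition 3.2.** *If $G$ is quadratic, then $c(M)\le\sqrt2$.*

**Proof.** Replace each $x_i^*x_i$ in (2) by its positive semidefinite square root. Squared distances add over the factors, so it suffices to treat one factor. Take polar decompositions $x=UX$ and $y=VY$, where $X=(x^*x)^{1/2}$ and $Y=(y^*y)^{1/2}$.

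The Araki–Yamagami inequality [16] states that $|X-Y|\le\sqrt2|x-y|$ for complex matrices. Representing quaternions by complex $2\times2$ blocks extends it to $\mathbb H$. Minimizing over the orbit of $x$ gives the upper bound in (1).

Also, $\operatorname{Re\,tr}(YX)=\operatorname{Re\,tr}(y^*VU^*x)$, and the contraction $VU^*$ is a convex combination of unitary matrices. Hence $|gx-y|\le|X-Y|$ for some unitary $g$. ∎

## 4. Circles and tori in the remaining shape spaces

Let $l=\lfloor m/2\rfloor$. Let $R(\theta_1,\dots,\theta_l)\in O(m)$ rotate the plane of $e_{2j-1},e_{2j}$ through $\theta_j$, for each $j$. Angles that are not listed are zero.

### 4.1. Groups of smaller dimension than their hull

**Theorem 4.1.** *Assume that $\dim G<\dim\bar G$ and $k\ge p+1$. There are integers $r\ge3$ and $s\le p/2$, and a configuration $x$ with $|x|=1$, for which the curve $x(t)=xR(t,\dots,t)^T$, with $s$ entries equal to $t$, has unit speed and satisfies, for all $t$,*
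$$[x(t+2\pi/r)]=[x(t)],\qquad\rho([x(t)],[x(t+\pi/r)])=2\sin(\pi/2r).\tag{4}$$

The proof uses the following inequality, established in the Appendix.

**Lemma 4.1.** *If $1\le n\le r$ and $w_1,\dots,w_n$ are unit complex numbers with product $1$, then*
$$\frac1n\sum_j\operatorname{Re}(e^{-i\pi/r}w_j)\le\cos(\pi/r).$$

**Proof of Theorem 4.1.** *Step 1: abelian subgroups.* Choose an element $g$ in each connected component of $G$, and a maximal torus $T$ of the centralizer of $g$. Let $A$ be the closed abelian group generated by $g$ and $T$. By maximality, $T$ is the identity component of $A$, and any element of $\mathfrak g$ commuting with $A$ lies in the Lie algebra $\mathfrak a$ of $A$.

Every element in the component of $g$ is conjugate to an element of $gT$. This is the conjugacy theorem for Cartan subgroups of a compact Lie group [17, Section IV.4]. We thus have a finite family $\mathcal F$ of groups $A$ whose conjugates cover $G$.

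*Step 2: circuits.* Let $A$ be a member of $\mathcal F$ or a conjugate of one. Write $\mathbb C^p=\bigoplus_\chi E_\chi$, the sum being over the distinct characters of $A$ that occur. Consider the polytope
$$\Pi(A)=\Big\{(q_\chi):q_\chi\ge0,\ \sum q_\chi=1,\ \sum q_\chi\,d\chi=0\Big\}.$$
Call the support $\{\chi_1,\dots,\chi_s\}$ of a vertex a *circuit*.

The linear relations among $d\chi_1,\dots,d\chi_s$ form a line. Indeed, two independent relations would give a nonzero relation with coefficient sum zero, along which the vertex could be moved in both directions. The line is rational, since the differentials lie in a lattice. A character with zero differential has finite order. It follows that
$$\Big\{b\in\mathbb Z^s:\prod\chi_j^{b_j}=1\Big\}$$
is generated by one vector $(b_1,\dots,b_s)$ with positive entries. Call $n=\sum b_j$ the *order* of the circuit. The vertex has coordinates $b_j/n$. By duality for closed subgroups of a torus,
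$$(\chi_1,\dots,\chi_s)(A)=\Big\{w\in U(1)^s:\prod w_j^{b_j}=1\Big\}.\tag{5}$$

*Step 3: some circuit has order at least three.* Take $g$ as in Lemma 2.1. After conjugation, $g\in A\in\mathcal F$. Select one character from each complex conjugate pair of nonreal characters of $A$ occurring in $\mathbb C^p$.

Suppose their differentials were linearly independent. Then some $\xi\in\mathfrak a$ would satisfy $d\chi(\xi)=\chi(g)-\overline{\chi(g)}$ for every selected $\chi$. The equation would also hold for their conjugates, and both sides vanish for real characters. Thus $\xi=g-g^{-1}$, a contradiction.

Take a minimal dependent subfamily, and conjugate some of its members so that the relation has positive coefficients. This is a circuit. Order one would mean $\chi_1=1$, and order two would mean $\chi_1^2=1$ or $\chi_1\chi_2=1$. The selection excludes all three cases.

*Step 4: the circle.* Conjugate subgroups have the same circuit orders, so there is a largest order $r$, and $r\ge3$. Fix a circuit $\chi_1,\dots,\chi_s$ of order $r$, for a group $A$. A circuit containing a real character or a conjugate pair consists of that character or pair alone, and has order at most two. Hence $2s\le p\le m$.

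Choose unit vectors $z_j\in E_{\chi_j}$, and let $Z\in\mathbb C^{p\times s}$ have columns $\sqrt{b_j/r}\,z_j$. Then $|Z|=1$. By (5), some $h\in A$ satisfies
$$hZ=e^{2\pi i/r}Z.\tag{6}$$
The matrix $B=ZZ^*$ is positive semidefinite, has trace one, and commutes with $A$. Moreover,
$$\operatorname{tr}(B\xi)=0\qquad\text{for all }\xi\in\mathfrak g.\tag{7}$$
To see this, average $\xi$ under conjugation by $A$. The trace is unchanged, and by Step 1 the average lies in $\mathfrak a$. On $\mathfrak a$ the trace equals $r^{-1}\sum b_j\,d\chi_j=0$.

*Step 5: there are no shortcuts.* Let $g\in G$ be arbitrary. It lies in a conjugate $A'$ of a member of $\mathcal F$. Let $P_\chi$ be the orthogonal projections on the character spaces of $A'$, and put $q_\chi=\operatorname{tr}(BP_\chi)$. By (7), $(q_\chi)\in\Pi(A')$. Therefore
$$\operatorname{tr}(Bg)=\sum q_\chi\chi(g)$$
is a convex combination of the corresponding sums at the vertices of $\Pi(A')$. At a vertex of order $n\le r$, that sum is an average of $n$ unit complex numbers with product $1$. Lemma 4.1 gives
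$$|gZ-e^{i\pi/r}Z|^2=2-2\operatorname{Re}\big(e^{-i\pi/r}\operatorname{tr}(Bg)\big)\ge4\sin^2(\pi/2r),\tag{8}$$
with equality for $g=1$.

Finally, let columns $2j-1$ and $2j$ of $x(t)$ be the real and imaginary parts of column $j$ of $e^{it}Z$, and let the other columns vanish. This passage from complex to real matrices is isometric and commutes with $G$. Thus (6) and (8) give (4). ∎

### 4.2. Groups of finite index in their hull

Assume that $\dim G=\dim\bar G$ but $G\ne\bar G$. Then $G$ contains the identity component of $\bar G$. The components of $\bar G$ are labeled by the determinants $\det_i$ on those $V_i$ with $\mathbb K_i=\mathbb R$. So there is a nonempty set $S$ of such indices with $\prod_{i\in S}\det_i=1$ on $G$. Choose $S$ minimal.

Let $W=\bigoplus_{i\in S}V_i$, with one copy of each summand, and put $d=\dim W$. By minimality, the group induced by $G$ on $W$ is exactly
$$SO(W)\cap\prod_{i\in S}O(V_i).\tag{9}$$
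We have $d\ge3$. If $d=1$, the summand would be trivial. If $d=2$, there would be either two equivalent summands or one summand with commutant $\mathbb C$. For $G=SO(p)$ we have $d=p$.

Let $k\ge p+4$ and $q=\min(d,m-d)\ge3$. Choose an orthonormal basis $v_1,\dots,v_d$ of $W$ adapted to its summands, and define
$$x(\theta)=\sum_{j\le q}v_j(\cos\theta_j\,e_{2j-1}+\sin\theta_j\,e_{2j})^T+\sum_{q<j\le d}v_je_{q+j}^T.\tag{10}$$
Then $x(\theta)=x(0)R(\theta)^T$ and $|x(\theta)|=\sqrt d$. For shapes, this torus is to be divided by $\sqrt d$, which changes no ratio of distances.

**Proposition 4.1.** *Under these assumptions:*

(i) *adding $\pi$ to two of the angles leaves $[x(\theta)]$ unchanged;*

(ii) *adding $\pi$ to one angle moves it by a distance of at least $2$;*

(iii) *adding $\pm\pi/2$ to every angle, with any signs, moves it by at least $\sqrt{2q}$.*

**Proof.** The group (9) contains the simultaneous sign change of any two basis vectors, which proves (i).

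In (ii) the new configuration is $Dx(\theta)$, with $D$ a reflection of $W$. For $g$ in (9), the map $Dg$ has the eigenvalue $-1$. Hence $|gx(\theta)-Dx(\theta)|^2=2d-2\operatorname{tr}(Dg)\ge4$.

In (iii), with $\theta'$ the new angles, $\langle gx(\theta),x(\theta')\rangle=\sum_{j>q}\langle gv_j,v_j\rangle\le d-q$. ∎

## 5. The distortion gap

**Theorem 5.1.** *Let $G$ be a closed subgroup of $O(p)$, and let $M$ be $S\Sigma_G^k$ or $\Sigma_G^k$.*

(a) *If $G$ is trivial, then $c(M)=1$. If $G$ is quadratic and nontrivial and $k\ge3$, then $c(M)=\sqrt2$.*

(b) *If $\dim G<\dim\bar G$ and $k\ge p+1$, then $c(M)\ge r\sin(\pi/2r)\ge3/2$, with $r$ as in Theorem 4.1.*

(c) *If $\dim G=\dim\bar G$, $G\ne\bar G$ and $k\ge p+4$, then $c(M)\ge\sqrt{3-2/q}\ge\sqrt{7/3}>3/2$, with $q$ as in Section 4.2.*

*Consequently, for $k\ge p+4$,*
$$c(M)\in\{1,\sqrt2\}\cup[3/2,\infty],$$
*and $c(M)<3/2$ if and only if $G$ is quadratic. The value $3/2$ is attained by $C_3\subset SO(2)$.*

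**Proof.** Let $f$ satisfy (1). Fourier coefficients are taken in the complexified Hilbert space.

(b) Expand $F(t)=f([x(t)])=\sum_nc_ne^{inrt}$ along the circle of Theorem 4.1. Since $F$ is $L$-Lipschitz, $r^2\sum n^2|c_n|^2\le L^2$. Averaging $|F(t+\pi/r)-F(t)|^2$ over $t$ and using (4), we obtain
$$4\sin^2(\pi/2r)\le4\sum_{n\text{ odd}}|c_n|^2\le4L^2/r^2.$$
The function $r\sin(\pi/2r)$ increases with $r$ and equals $3/2$ at $r=3$.

(a) The trivial case is clear. Otherwise, take a unit vector $v\in V_1$. The curve $v(\cos t\,e_1+\sin t\,e_2)^T$ satisfies (4) with $r=2$, so the same argument gives $L\ge\sqrt2$. Now apply Proposition 3.2.

(c) Expand $F(\theta)=f([x(\theta)])=\sum_{\nu\in\mathbb Z^q}c_\nu e^{i\nu\cdot\theta}$ on the torus (10). By Proposition 4.1(i), $c_\nu=0$ unless the entries of $\nu$ are all odd or all even. Put
$$a=\sum_{\nu\text{ odd}}|c_\nu|^2,\qquad b=\sum_{\nu\text{ even}}|\nu|^2|c_\nu|^2.$$
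The function $F$ is $L$-Lipschitz in each angle, so
$$qL^2\ge\sum|\nu|^2|c_\nu|^2\ge qa+b.$$
By (ii) and Parseval's identity, $4a\ge4$.

Next, average the mean squared increments of $F$ over the two shifts $\frac\pi2(\pm1,1,\dots,1)$. An odd mode acquires opposite phase factors under these shifts, and so contributes $2|c_\nu|^2$. A nonzero even mode contributes at most $4|c_\nu|^2\le|\nu|^2|c_\nu|^2$. By (iii), $2a+b\ge2q$. Altogether,
$$qL^2\ge(2a+b)+(q-2)a\ge3q-2.$$

For sharpness, [8, Theorem 16] states that $\mathbb C^m/C_r$ has distortion $r\sin(\pi/2r)$. Take $r=3$. The upper bound passes to the shape space by restriction, and (b) gives the lower bound. ∎

**Remark 5.1.** The Euclidean contortion $\Upsilon(G)$ of a finite group is the supremum of the distortions of its orthogonal quotients [8]. The regular representation is not quadratic when $|G|\ge3$, so $\Upsilon(G)\ge3/2$ for every such group. Part (c), applied to the diagonal matrices in $SO(3)$, gives $\Upsilon(C_2\times C_2)\ge\sqrt{7/3}$. The lower bound for this group in [8] is $\sqrt2$.

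## 6. Equivariant embeddings and extrinsic means for the remaining groups

Let $J:M\to E$ be an equivariant embedding. The affine hull of $J(M)$ is invariant and contains a fixed point of $O(m)$. After a translation and a restriction, we may therefore assume that this hull is $E$.

The *weights* of $E$ are the $\nu\in\mathbb Z^l$ for which $R(\theta)$ acts as $e^{i\nu\cdot\theta}$ on some nonzero vector of $E\otimes\mathbb C$. The set of weights is stable under permutations and sign changes of the coordinates. Put $|\nu|_1=\sum|\nu_j|$.

**Lemma 6.1.** *If $G$ is not quadratic and $k\ge p+4$, then $E$ has a weight with $|\nu|_1\ge3$.*

**Proof.** In the setting of Theorem 4.1, $J(x(t))=R(t,\dots,t)J(x)$ is nonconstant and has period $2\pi/r$. So for some weight, $\nu_1+\dots+\nu_s$ is a nonzero multiple of $r$.

In the setting of Proposition 4.1, parts (i) and (ii) and the injectivity of $J$ show that $J(x(\theta))=R(\theta)J(x(0))$ has a nonzero mode with $\nu_1,\dots,\nu_q$ all odd. ∎

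For $m\ge6$, let $\Xi\subset E$ be the sum of the subspaces on which the circle $R(t,t,t)$ has frequency at least $3$ in absolute value. Order the coordinates of the weight in Lemma 6.1 by absolute value and make them nonnegative. The first three then sum to at least $3$, so $\Xi\ne0$ under the assumptions of that lemma.

**Lemma 6.2.** *Let the first six columns of $y$ vanish. Assume that $y$ has trivial stabilizer in $G$ and that $J$ is a $C^2$ immersion near $[y]$. Let $[y]$ belong to the projection of $\mu_0$, and put $\mu=(1-\varepsilon)\mu_0+\varepsilon J(y)$, where $0<\varepsilon\le1$. Suppose that $\xi\in\Xi$ and that $[y]$ is not in the projection of $\mu+\xi$. Then, for some $t\in[0,1)$, the projection of $\mu+t\xi$ contains $[y]$ as an isolated point and also contains another point.*

**Proof.** Let $P$ be the orthogonal projection on $\Xi$. Regard $J$ as a function of the matrix $x$, using $J(x/|x|)$ for shapes. Let $T_j(u)$, $j=0,1,2$, be the homogeneous Taylor terms of $PJ(y+u)$. The circle $R(t,t,t)$ fixes $y$, so
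$$T_j\big(uR(t,t,t)^T\big)=R(t,t,t)\,T_j(u).$$
The left side is a trigonometric polynomial in $t$ of degree at most $2$. The right side has only frequencies of absolute value at least $3$. Hence $T_j=0$ for $j\le2$. In other words, $PJ(y)=0$ and $PJ(z)=o(\rho([z],[y])^2)$.

Put $\Delta_\eta(z)=|J(z)-\eta|^2-|J(y)-\eta|^2$. This is affine in $\eta$, and
$$\Delta_{\mu+t\xi}(z)=(1-\varepsilon)\Delta_{\mu_0}(z)+\varepsilon|J(z)-J(y)|^2-2t\langle\xi,J(z)\rangle.\tag{11}$$
The first term is nonnegative. Near $[y]$, the second is at least a positive multiple of $\rho([z],[y])^2$, and the third is of smaller order. So there is an open neighborhood $U$ of $[y]$ such that (11) is positive on $U\setminus\{[y]\}$ for all $t\in[0,1]$.

Let $t^*$ be the largest $t\in[0,1]$ for which (11) is nonnegative on $M$. Then $t^*<1$. For $t\in(t^*,1]$, choose a point $[z_t]$ where (11) is negative. These points lie outside $U$ and their images are bounded. By properness they have a limit point $[z]\notin U$ as $t\downarrow t^*$, and $\Delta_{\mu+t^*\xi}(z)=0$. Both $[y]$ and $[z]$ belong to the projection of $\mu+t^*\xi$, and $[y]$ is its only point in $U$. ∎

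**Theorem 6.1.** *Let $G$ be a closed subgroup of $O(p)$, let $k\ge p+7$, and let $M$ be $S\Sigma_G^k$ or $\Sigma_G^k$. The following are equivalent.*

(i) *$G$ is quadratic.*

(ii) *$c(M)<3/2$.*

(iii) *$M$ has an equivariant embedding for which every point of the ambient space has a connected projection.*

**Proof.** Theorem 5.1 shows that (i) and (ii) are equivalent. Proposition 3.1 shows that (i) implies (iii).

Suppose that $G$ is not quadratic, and let $J$ be any equivariant embedding. Since $m\ge p+6$, there is a configuration $y$ of unit size, in general position, whose first six columns vanish. Its stabilizer in $G$ is trivial. Take $\xi\in\Xi\setminus\{0\}$. As $J(M)$ affinely spans $E$, we have $\langle\xi,J(z)\rangle\ne0$ for some $z$. Rescale $\xi$ so that $2\langle\xi,J(z)\rangle>|J(z)-J(y)|^2$. By (11), Lemma 6.2 applies with $\mu_0=J(y)$ and $\varepsilon=1$, and it gives a disconnected projection. ∎

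**Remark 6.1.** Condition (iii) says that the minimizers of $\sum_jw_j|J(x_j)-J(\cdot)|^2$ form a connected set whenever the real weights $w_j$ sum to one. Signed weights arise in linear Fréchet regression [18], for example in the regression of shape on size. Probability weights are considered in Section 7.

**Theorem 6.2.** *If $G$ is not quadratic and $k\ge\max(p+4,11)$, then every equivariant embedding of $M$ satisfies $\dim E\ge8\binom l3$, where $l=\lfloor(k-1)/2\rfloor$.*

**Proof.** Among the weights with $|\nu|_1\ge3$, choose one of least Euclidean norm, with $\nu_1\ge\dots\ge\nu_l\ge0$. Recall that if $\alpha=e_i\pm e_j$ is a root and $\nu\cdot\alpha>0$, then $\nu-\alpha$ is a weight.

If $\nu_1-\nu_l\ge2$, subtracting $e_1-e_l$ contradicts minimality. So $\nu_1-\nu_l\le1$. If $|\nu|_1\ge5$, then $\nu_2\ge1$, and subtracting $e_1+e_2$ again contradicts minimality. Since $l\ge5$, the weight consists of three or four ones followed by zeros. Its signed permutations number $8\binom l3$ or $16\binom l4\ge8\binom l3$. ∎

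## 7. Applications to Kendall's spaces

Let $G=SO(p)$ with $p\ge3$. A configuration is *regular* if its rank is at least $p-1$, and *singular* otherwise. The regular configurations are those on which $SO(p)$ acts freely.

Equivariant embeddings of Kendall's spaces do exist. By Weyl's first fundamental theorem [19], the Gram matrix together with the $p\times p$ minors gives one; compare [8]. It is an immersion on the whole regular part, because at rank $p-1$ the minors detect the directions that the Gram matrix misses. The results below limit what any embedding can achieve.

### 7.1. Distortion and dimension

**Corollary 7.1.** *For $p\ge3$ and $k\ge p+4$, both $S\Sigma_p^k$ and $\Sigma_p^k$ have distortion at least $\sqrt{3-2/q}$, where $q=\min(p,k-p-1)$.*

This is Theorem 5.1(c). The exact distortion of these spaces is not determined here.

For $p=3$, the embedding by Gram matrix and minors has dimension $\binom k2+\binom{k-1}3$, so Theorem 6.2 is sharp to leading order. The protein example of [1] has $k=63$. There the Schoenberg embedding uses 1953 coordinates, whereas every equivariant embedding that retains handedness needs at least 35,960.

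### 7.2. Extrinsic means of probability measures

To apply central limit theory on the regular part, one wants regular populations to have regular means. This is the manifold stability studied by Huckemann [20]. With enough landmarks, it is incompatible with connected mean sets.

**Theorem 7.1.** *Let $p\ge3$ and $k\ge p+7$. Let $J$ be an equivariant embedding of $S\Sigma_p^k$ or $\Sigma_p^k$ that is a $C^2$ immersion on the regular part. Let $Q_0$ be an $O(m)$-invariant probability measure of full support under which $J$ is integrable, such as the uniform distribution on $\Sigma_p^k$. If $Q_0$ has a regular extrinsic mean, then some finitely supported probability measure has a disconnected extrinsic mean set.*

**Proof.** Keep the conventions of Section 6, and write $\bar z$ for a mirror image of $z$. We first show that the $O(m)$-orbit of any $[z]$ contains a point $[z']$ with
$$|PJ(z')|\ge\tfrac14|J(z)-J(\bar z)|.\tag{12}$$
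By the singular value decomposition, we may assume that the first three rows of $z$ are multiples of $e_1^T,e_3^T,e_5^T$ and that its other rows vanish in the first six columns. Adding $\pi$ to two angles in $R(\theta_1,\theta_2,\theta_3)[z]$ changes nothing, while adding $\pi$ to one gives the mirror image. Thus $[\bar z]$ lies in the orbit of $[z]$, and $w=J(z)-J(\bar z)$ is a sum of modes with $\nu_1,\nu_2,\nu_3$ all odd.

Each such mode has frequency at least $3$ in absolute value under one of the four circles $R(t,\pm t,\pm t)$. These circles are conjugate in $O(m)$ to $R(t,t,t)$. Hence $|PRw|\ge|w|/2$ for some $R\in O(m)$, and (12) holds for $R[z]$ or for $R[\bar z]$.

Now let $\mu_0=\int J\,dQ_0$. This point is fixed by $O(m)$. It is interior to the convex hull of $J(M)$, since by full support a supporting hyperplane through it would contain $J(M)$. Let $[y]$ be a regular mean. Every point of its orbit is a mean, so we may assume that the first six columns of $y$ vanish. The function $\Delta_{\mu_0}$ of Lemma 6.2 is nonnegative and $O(m)$-invariant.

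We claim that for each $\delta>0$ there is a $z$ with
$$\Delta_{\mu_0}(z)<2\delta|PJ(z)|.\tag{13}$$
If $y$ has rank $p$, then $[y]\ne[\bar y]$, and (12) gives such a point in the orbit of $[y]$, where $\Delta_{\mu_0}=0$.

If $y$ has rank $p-1$, take unit vectors $v,u$ with $v^Ty=0$ and $yu=0$, and put
$$y_s=(\cos s)\,y+(\sin s)\,|y|\,vu^T.$$
Then $[\bar y_s]=[y_{-s}]$. The velocity at $s=0$ is not tangent to the $SO(p)$-orbit, so $|J(y_s)-J(y_{-s})|\ge\gamma|s|$ for some $\gamma>0$ and all small $s$. On the other hand, $\Delta_{\mu_0}(y_s)=O(s^2)$, because $s=0$ is a minimum. Applying (12) to $y_s$ for small $s\ne0$ proves (13).

Set $\xi=\delta PJ(z)/|PJ(z)|$. By (11) and (13), $\Delta_{\mu+\xi}(z)<0$ for all small $\varepsilon>0$. Lemma 6.2 gives a point $\mu^*=\mu+t\xi$ with disconnected projection. If $\delta$ and then $\varepsilon$ are chosen small enough, $\mu^*$ is interior to the convex hull of $J(M)$. It is therefore the mean of $J$ under a finitely supported probability measure. ∎

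**Remark 7.1.** The Veronese–Whitney and Schoenberg embeddings give regular means to the uniform distribution, and all their mean sets are connected. For those maps, nonuniqueness requires a multiple eigenvalue. This condition has codimension at least two, so a small perturbation of a path of ambient means avoids it.

Near the point $\mu^*$ above, nonuniqueness cannot be avoided in this way. On a small ball around $\mu^*$, all projections lie in two disjoint open sets, one around $[y]$ and one around the other means. Moving from $\mu^*$ toward the image of any one mean makes that mean unique. Thus the ball contains points whose unique mean lies in the first open set, and points whose unique mean lies in the second. Every path in the ball joining points of the two kinds passes through a point with a disconnected mean set.

## Appendix

**Proof of Lemma 4.1.** Write $e^{-i\pi/r}w_j=e^{i\theta_j}$ with $|\theta_j|\le\pi$. Then $\sum\theta_j\equiv-n\pi/r\pmod{2\pi}$. Since $n\pi/r\le\pi$, it follows that $\sum|\theta_j|\ge n\pi/r$. The cosine decreases on $[0,\pi]$, so it suffices to bound $\sum\cos t_j$ on the simplex $t_j\ge0$, $\sum t_j=n\pi/r$.

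On this simplex $t_i+t_j\le\pi$ for $i\ne j$, and hence
$$\cos t_i+\cos t_j=2\cos\frac{t_i+t_j}2\cos\frac{t_i-t_j}2\le2\cos\frac{t_i+t_j}2.$$
Among the maximizers, choose one with least $\sum t_j^2$. Averaging two unequal coordinates would give another maximizer with a smaller sum of squares. So every coordinate equals $\pi/r$, and the maximum is $n\cos(\pi/r)$. ∎

## References

[1] A. Bandulasiri, R.N. Bhattacharya, V. Patrangenaru, Nonparametric inference for extrinsic means on size-and-(reflection)-shape manifolds with applications in medical imaging, *J. Multivariate Anal.* 100 (2009) 1867–1882.

[2] D.G. Kendall, Shape manifolds, Procrustean metrics, and complex projective spaces, *Bull. London Math. Soc.* 16 (1984) 81–121.

[3] R. Bhattacharya, V. Patrangenaru, Large sample theory of intrinsic and extrinsic sample means on manifolds I, *Ann. Statist.* 31 (2003) 1–29.

[4] I.L. Dryden, A. Kume, H. Le, A.T.A. Wood, A multi-dimensional scaling approach to shape analysis, *Biometrika* 95 (2008) 779–798.

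[5] J. Cahill, J.W. Iverson, D.G. Mixon, Towards a bilipschitz invariant theory, *Appl. Comput. Harmon. Anal.* 72 (2024) 101669.

[6] R. Balan, C.B. Dock, Lipschitz analysis of generalized phase retrievable matrix frames, *SIAM J. Matrix Anal. Appl.* 43 (2022) 1518–1571.

[7] H. Derksen, Bi-Lipschitz quotient embedding for Euclidean group actions on data, arXiv:2409.06829, 2024.

[8] B. Blum-Smith, H. Derksen, D.G. Mixon, Y. Qaddura, B. Vose, Estimating the Euclidean distortion of an orbit space, arXiv:2506.04425, 2025.

[9] C. Anderson, Bilipschitz polarization of orthogonal quotients, arXiv:2612.00493, 2026.

[10] R.A.E. Mendes, M. Radeschi, Singular Riemannian foliations and their quadratic basic polynomials, *Transform. Groups* 25 (2020) 251–277.

[11] G. Kempf, L. Ness, The length of vectors in representation spaces, in: *Algebraic Geometry*, Lecture Notes in Math., vol. 732, Springer, 1979, pp. 233–243.

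[12] S. Khot, A. Naor, Nonembeddability theorems via Fourier analysis, *Math. Ann.* 334 (2006) 821–852.

[13] N.H. Kuiper, Tight embeddings and maps. Submanifolds of geometrical class three in $E^N$, in: *The Chern Symposium 1979*, Springer, 1980, pp. 97–145.

[14] T.E. Cecil, P.J. Ryan, *Tight and Taut Immersions of Manifolds*, Pitman, 1985.

[15] A. Bhattacharya, Statistical analysis on manifolds: A nonparametric approach for inference on shape spaces, *Sankhyā A* 70 (2008) 223–266.

[16] H. Araki, S. Yamagami, An inequality for Hilbert–Schmidt norm, *Comm. Math. Phys.* 81 (1981) 89–96.

[17] T. Bröcker, T. tom Dieck, *Representations of Compact Lie Groups*, Springer, 1985.

[18] A. Petersen, H.-G. Müller, Fréchet regression for random objects with Euclidean predictors, *Ann. Statist.* 47 (2019) 691–719.

[19] H. Weyl, *The Classical Groups*, 2nd ed., Princeton University Press, 1946.

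[20] S.F. Huckemann, On the meaning of mean shape: manifold stability, locus and the two sample test, *Ann. Inst. Statist. Math.* 64 (2012) 1227–1259.
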